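\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\var}{\operatorname{var}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large\bf Limits to the accuracy of the iterated full-sample bootstrap\\[2pt]
for high quantiles, tail probabilities, and the tail index}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The full-sample bootstrap is consistent for the moment estimators of tail parameters based on the $k+1$ largest observations. We show that its coverage error cannot be reduced below order $k^{-1/2}$ by studentizing, by bias correction, or by any fixed number of bootstrap calibrations of the confidence limits. We assume a smooth tail with index $\gamma\ne1$, a standardized bias that decays as a power of $k$, and a restricted range of extrapolation. The leading error is found exactly at every level of iteration. Apart from the effect of bias, the two-sided percentile interval overcovers, while the basic, bootstrap-$t$ and bias-corrected intervals undercover. With $r\ge2$ levels of resampling all four undercover, and the constant decays only like $(\log r)^{-1/2}$. In contrast, one joint calibration of both ends of the percentile interval removes this term from the two-sided coverage. The other three intervals need two joint calibrations.
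\end{abstract}

\section{Introduction}

An assessment of extreme risk usually ends with confidence limits for a high quantile, a tail probability, or the tail index. \citet{LS} proved that the ordinary full-sample bootstrap gives asymptotically valid limits for all three. Two questions follow from their work. (1) How large is the coverage error, and does it distinguish Efron's percentile interval, which did best in their simulations, from its competitors? (2) How far can the error be reduced by studentizing and by iterating the bootstrap? For a smooth function of the mean of $k$ observations, two-sided intervals have error $O(k^{-1})$, and every iteration reduces the error of a confidence limit by a further factor $k^{-1/2}$ \citep{Beran,HM88,Hall}. Our aim is to show that tail estimators behave quite differently.

For the estimators and their asymptotic normality, see \citet{DEH} and \citet{HF}. The bootstrap theorems of \citet{LS}, and those of \citet{HZ} for the tail quantile process, are of first order and give no rate. \citet{CP} study the coverage accuracy of normal-theory intervals based on the Hill estimator. Earlier work on bootstrapping the Pareto index includes \citet{EG}, which we have not been able to consult.

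The closest results that we know concern a central quantile. There the bootstrap distribution has error of order $n^{-1/4}$ \citep{Singh,FR}. \citet{FK} found coverage errors of order $n^{-1/2}$, with higher coverage for the percentile interval than for the basic one. \citet{HM89} showed that iteration does not improve the order of the percentile interval; see \citet{HL} for remedies based on smoothing. The obstruction found by Hall and Martin is that the limits are order statistics, so that only a discrete set of levels is available. It does not apply to tail estimators, which average over many observations.

Our main contribution is an exact coverage expansion for every number $r$ of levels of resampling. Under Conditions A and B below, the bootstrap changes the coverage of a two-sided interval by
\[
-e_r\,\kappa^2z\phi(z)\,k^{-1/2}+o(k^{-1/2}).
\]
Here $z$ is the normal critical value, $\kappa^2$ is an explicit function of $\gamma$ that vanishes only at $\gamma=1$, and $e_r$ is a numerical constant. When the two limits are calibrated separately, $e_r>0$ for all $r\ge2$. Thus no fixed number of iterations improves the order, even for exactly Pareto data. We also show that calibrating the two limits jointly does remove this term from the two-sided coverage.

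The cause is the random threshold. In a resample it moves by about $k^{1/2}$ ranks and picks up the noise in the spacings that it crosses. This perturbs the estimator by a Brownian term of about $k^{-1/4}$ standard errors, and each further level of resampling adds another such term. Our proof identifies a class of expansions that is closed under resampling, and reduces iteration to a recursion for one function and two numbers. We use the representation of a resample by composed quantile functions \citep{CM}, as do Litvinova and Silvapulle. We also borrow conditioning on an order statistic from work on trimmed means \citep{Bjerve}, and a blocking argument from work on $U$-statistics \citep{BGZ}.

Section 2 gives the assumptions and defines the intervals. Section 3 states the results, and Section 4 gives numerical values. The proofs are in the Supplementary Materials, Sections 5--7.

\section{Notation, assumptions, and preliminaries}

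Let $X_1,\dots,X_n$ be independent with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Put $U(t)=F^{\leftarrow}(1-1/t)$, $\gamma_+=\max(\gamma,0)$ and $\gamma_-=\min(\gamma,0)$. Let $H_n$ and $M_n$ be the averages over $0\le i<k$ of $\log(X_{n-i,n}/X_{n-k,n})$ and of its square. The moment estimators are
\[
\hat\gamma_-=1-\tfrac12(1-H_n^2/M_n)^{-1},\quad \hat\gamma=H_n+\hat\gamma_-,\quad
\hat b=X_{n-k,n},\quad \hat a=\hat bH_n(1-\hat\gamma_-).
\]
Let $x_n=U(1/p_n)$ and $d_n=k/(np_n)$. One of $x_n$ and $p_n$ is given, and the other is estimated by
\[
\hat x_n=\hat b+\hat a\,\frac{d_n^{\hat\gamma}-1}{\hat\gamma}
\qquad\text{or}\qquad
\hat p_n=\frac kn\Big(1+\hat\gamma\,\frac{x_n-\hat b}{\hat a}\Big)^{-1/\hat\gamma}.
\]
Throughout, $(\theta,\hat\theta)$ stands for $(\gamma,\hat\gamma)$, $(x_n,\hat x_n)$ or $(\log p_n,\log\hat p_n)$. For $\gamma>0$ we also allow the Hill estimator, $(\gamma,H_n)$. Write $q_\gamma(t)=\int_1^ts^{\gamma-1}\log s\,ds$ and $w_\gamma(t)=t^{-\gamma}q_\gamma(t)$.

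\medskip\noindent\textbf{Condition A.} (A.1) $k\to\infty$ and $k/n\to0$. (A.2) For large $t$, $U$ is positive and twice continuously differentiable, with $U'>0$. (A.3) For some $\gamma\in\mathbb R$ and $0<\delta\le1/2$,
\[
\eta_n:=\sup_{t\ge n/(2k)}\Big\{\Big|\frac{tU''(t)}{U'(t)}+1-\gamma\Big|+\Big|\frac{tU'(t)}{U(t)}-\gamma_+\Big|\Big\}=O(k^{-1/2-\delta}).
\]

This is a von Mises version of the bias condition of \citet{LS}, strengthened by the factor $k^{-\delta}$. Pareto distributions satisfy it for every intermediate sequence $k$. Student, Fr\'echet, exponential, normal and beta distributions satisfy it when $k$ grows slowly enough. The next condition is not needed for the tail index.

\medskip\noindent\textbf{Condition B.} We have $d_n\to\infty$ and the following, for some constant $C$. (B.1) For the quantile, $\log d_n=O\{(\log k)^C\}$. (B.2) For the probability, $w_\gamma(d_n)=O\{(\log k)^C\}$. (B.3) For the percentile and bias-corrected methods with $\gamma<0$, (B.2) may be weakened to $w_\gamma(d_n)=O(k^{\delta_1})$ for some $\delta_1<1/2$.

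\medskip
The case of constant $np_n$ is allowed by (B.1) for all $\gamma$, by (B.2) for $\gamma\ge0$, and by (B.3) for $-1/2<\gamma<0$.

An asterisk refers to a resample of size $n$ drawn with replacement, and $P^*$ is exact bootstrap probability. The same $k$ is used at every level of resampling. For studentizing, let $\sigma_0$ be any positive function that is twice continuously differentiable near $\gamma$. The asymptotic standard deviation qualifies if $\gamma\neq0$. For the four choices of $\hat\theta$, let $k^{1/2}\hat\sigma$ be, respectively,
\[
\sigma_0(\hat\gamma),\qquad \sigma_0(\hat\gamma)\,\hat a\,q_{\hat\gamma}(d_n),\qquad
\sigma_0(\hat\gamma)\,w_{\hat\gamma}\{k/(n\hat p_n)\},\qquad \sigma_0(H_n).
\]
On samples for which $\hat\theta$ or $\hat\sigma$ is undefined, we give them fixed finite values, with $\hat\sigma>0$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We consider four lower confidence limits $\hat\theta_1(x)$ of nominal level $\Phi(x)$.
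\begin{itemize}\itemsep0pt
\item \emph{Percentile}: the $\Phi(-x)$-quantile of $\hat\theta^*$.
\item \emph{Basic}: $2\hat\theta$ minus the $\Phi(x)$-quantile of $\hat\theta^*$.
\item \emph{Bootstrap-$t$}: $\hat\theta$ minus $\hat\sigma$ times the $\Phi(x)$-quantile of $(\hat\theta^*-\hat\theta)/\hat\sigma^*$.
\item \emph{Bias-corrected}: the $\Phi(2z_0-x)$-quantile of $\hat\theta^*$, where $\Phi(z_0)=P^*(\hat\theta^*\le\hat\theta)$.
\end{itemize}
The iterated bootstrap calibrates a limit by
\begin{equation}\label{endpoint}
\hat\theta_{r+1}(x)=\hat\theta_r(\hat t),\qquad
\hat t=\inf\big\{t:P^*\{\hat\theta_r^*(t)\le\hat\theta\}\ge\Phi(x)\big\}.
\end{equation}
Fix $0<\alpha<1$ and $z=\Phi^{-1}(1-\alpha/2)$. The equal-tailed interval with $r$ levels of resampling is $I_r(z)=[\hat\theta_r(z),\hat\theta_r(-z))$. One may instead calibrate the two ends jointly, starting from $J_1=I_1$:
\begin{equation}\label{joint}
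J_{r+1}(z)=J_r(\hat t),\qquad \hat t=\inf\big\{t\ge0:P^*\{\hat\theta\in J_r^*(t)\}\ge2\Phi(z)-1\big\}.
\end{equation}
See \citet{Hall} for all these constructions.

\section{Coverage error of the bootstrap and its iterates}

For the moment estimators, define
\begin{equation}\label{kappa}
\kappa^2=\begin{cases}
(1-\gamma)^2/(1+\gamma^2), & \gamma\ge0,\\
(1-2\gamma)(1-3\gamma)(1-4\gamma)/(1-\gamma+6\gamma^2), & \gamma<0,\ \text{tail index},\\
(1-2\gamma)(1-3\gamma)(1-4\gamma)/(1-3\gamma+4\gamma^2), & \gamma<0,\ \text{quantile or probability}.
\end{cases}
\end{equation}
For the Hill estimator put $\kappa^2=1$. This number measures the sensitivity of $\hat\theta$ to $X_{n-k,n}$ when the larger observations are held fixed.

Let $\beta_n$ be the standardized bias of $\hat\theta$, defined in Lemma \ref{root}. It is nonrandom, does not depend on $r$ or $\alpha$, and is $O(k^{-\delta'})$ for every $\delta'<\delta$. We say that an interval $I$ has \emph{shortfall constant} $e$ if
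\begin{equation}\label{short}
P(\theta\in I)=\{\Phi(z-\beta_n)-\Phi(-z-\beta_n)\}-e\,\kappa^2z\phi(z)k^{-1/2}+o(k^{-1/2}).
\end{equation}
The term in braces never exceeds $1-\alpha$. It equals $1-\alpha+o(k^{-1/2})$ if $\delta>1/4$.

\begin{theorem}\label{T1}
Under Conditions A and B, the interval $I_1(z)$ has shortfall constant $e_1=-2/\sqrt\pi$ for the percentile method, and $e_1=2(\sqrt2-1)/\sqrt\pi$ for the basic, bootstrap-$t$ and bias-corrected methods. For the tail index with $\gamma\ne0$, the normal-theory interval with the plug-in asymptotic variance has shortfall constant $0$.
\end{theorem}

The last assertion shows that, for the tail index, the $k^{-1/2}$ term is created by resampling. Our main result is that further resampling by (\ref{endpoint}) never removes it. Let
\[
\Omega_m=\frac1{\sqrt{2\pi}}\sum_{j=1}^m(-1)^{j+1}\binom mj\sqrt j .
\]

\begin{theorem}\label{T2}
Let Conditions A and B hold, and fix $r\ge2$. Then $I_r(z)$ has shortfall constant
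\[
e_r=\begin{cases}
2(\Omega_{2r}+\Omega_{2r-1}-\Omega_r), & \text{basic, bootstrap-$t$, bias-corrected},\\
2(4\Omega_{2r-3}-3\Omega_{2r-1}+\Omega_{2r}-2\Omega_{r-1}+\Omega_r), & \text{percentile}.
\end{cases}
\]
In both cases $e_r>0$ for every $r\ge2$, and $e_r\sim\sqrt2/(\pi\sqrt{\log r})$ as $r\to\infty$.
\end{theorem}

Bias can only add to this undercoverage, so (\ref{short}) gives the following lower bound.

\begin{corollary}
Let Conditions A and B hold, with $\gamma\ne1$ if a moment estimator is used. For each of the four methods and every $r\ge2$,
\[
\liminf_{n\to\infty}k^{1/2}\big[1-\alpha-P\{\theta\in I_r(z)\}\big]\ \ge\ e_r\kappa^2z\phi(z)>0 .
\]
In particular, the two confidence limits cannot both have coverage error $o(k^{-1/2})$.
\end{corollary}

Next we consider joint calibration, which controls only the sum of the two tail errors.

\begin{theorem}\label{T3}
Under Conditions A and B, $J_2(z)$ has shortfall constant $0$ for the percentile method, and $-4(\sqrt2-1)/\sqrt\pi$ for the other three methods. For every fixed $r\ge3$, $J_r(z)$ has shortfall constant $0$ for all four methods.
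\end{theorem}

Thus, if $\kappa\neq0$ and $\delta>1/4$, exactly one of the eight double bootstrap intervals $I_2$, $J_2$ has coverage error $o(k^{-1/2})$. It is the jointly calibrated percentile interval.

\section{Numerical values}

The first shortfall constants are as follows. A negative entry means overcoverage.
\begin{center}
\begin{tabular}{lrrrrrr}
 & $I_1$ & $I_2$ & $I_3$ & $I_4$ & $J_2$ & $J_3$\\ \hline
Percentile & $-1.128$ & $1.245$ & $0.341$ & $0.279$ & $0$ & $0$\\
Basic, bootstrap-$t$, bias-corrected & $0.467$ & $0.277$ & $0.255$ & $0.244$ & $-0.935$ & $0$
\end{tabular}
\end{center}
Calibrating each percentile limit once makes the leading error larger. For $\kappa^2=1$, $k=100$, negligible bias and nominal level 95\%, the leading terms give coverage 96.3\% before this calibration and 93.6\% after it.

For the tail probability, $\kappa^2$ equals $0$, $0.20$, $0.53$, $0.75$, $1$ and $1.63$ at $\gamma=1$, $\frac12$, $\frac14$, $\frac18$, $0$ and $-\frac1{10}$. \citet{LS} report that the percentile interval outperformed the other bootstrap intervals. They also report that its advantage over the asymptotic interval grew as the tail became lighter, and disappeared in some Fr\'echet designs with $\gamma=1$ or $\frac12$. This pattern agrees with extra coverage proportional to $\kappa^2$ that offsets undercoverage from other sources. The comparison is only qualitative, since our results are asymptotic and we have run no new simulations.

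\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Some known results on uniform order statistics}

Put $\eps=k^{-1/4}$, $L=\log k$, $\Lambda=\lceil L^2\sqrt k\,\rceil/\sqrt k$ and $\tau^2=1-k/n$. We write $\tO(t_n)$ for a quantity bounded by $t_nL^{C}$, for some constant $C$ and all large $n$. A quantity is \emph{negligible} if it is $O(k^{-C})$ for every $C$. An \emph{even quadratic} is a constant plus a quadratic form, with nonrandom coefficients that are $\tO(1)$. Let $W$ be a two-sided standard Brownian motion with $W(0)=0$.

Let $V_{1,n}\le\dots\le V_{n,n}$ be uniform order statistics. Define
\[
V(s)=\frac nkV_{\lfloor ks\rfloor+1,n},\qquad Z=\frac{V(1)-1}{\eps^2},\qquad
B(u)=\frac{V(1+\eps^2u)-V(1)-\eps^2u}{\eps^3}.
\]
Bernstein's inequality for the binomial law shows that $P(|nV_{j,n}-j|>L\sqrt j/4+L^2)$ is negligible, uniformly in $j\le3k$. Also, $V_{i+j,n}-V_{i,n}$ has the law of $V_{j,n}$. By a union bound, outside an event of negligible probability,
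\begin{equation}\label{U1}
\sup_{0<s\le2}|V(s)-s|\le\eps^2L,\qquad |B(u)-B(v)|\le L(|u-v|+\eps)^{1/2}\quad(|u|,|v|\le L^3).
\end{equation}

The density of $Z$ at $v$ is proportional to $(1+\eps^2v)^k\{1-\sqrt k\,v/(n-k)\}^{n-k-1}$. Expanding the logarithm shows that it equals
\begin{equation}\label{U2}
\phi_\tau(v)\{1+\eps^2Q_n(v)+\tO(\eps^4)\}\qquad(|v|\le L).
\end{equation}
Here $\phi_\tau$ is the $N(0,\tau^2)$ density and $Q_n$ is an odd cubic with bounded coefficients. The normalizing constant follows from this oddness and (\ref{U1}).

Given $Z$, the points below and above $V_{k+1,n}$ form two independent uniform samples. The usual formulas for means and covariances give, for $|Z|\le L$ and $|u|,|v|\le\Lambda$,
\begin{equation}\label{U3}
\begin{split}
E\{B(u)\mid Z\}&=\eps\{Zl_n(u)-\fr(\sqrt k\,u)\}+\tO(\eps^3),\\
\operatorname{cov}\{B(u),B(v)\mid Z\}&=EW(u)W(v)+\tO(\eps^2).
\end{split}
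\end{equation}
Here $\fr$ is the fractional part, $l_n(u)=u$ for $u<0$, and $l_n(u)=-uk/(n-k)$ for $u\ge0$. We write $B^\circ=B-E(B\mid Z)$.

Finally, put $\av{\varphi}=\pi^{-1}\int_0^\infty\varphi(\omega)\omega^{-2}d\omega$ and $G(\omega)=e^{-\omega^2/2}$. Then
\begin{equation}\label{Fourier}
\av{1-\cos\omega u}=|u|/2,\qquad \av{1-G^j}=\sqrt{j/(2\pi)},\qquad
E\Big(\int W\,dM\Big)^2=\av{|\hat M|^2}.
\end{equation}
The last identity is Plancherel's formula. It holds for a signed measure $M$ of total mass zero with finite absolute first moment and Fourier transform $\hat M$.

\section{Preliminary lemmas}

We first put the population, the sample and all resamples on the same footing. Let $q$ be the value of $tU'(t)/U(t)$ at $t=n/k$. Represent a distribution with tail quantile function $\tilde U$ by the nonincreasing function
\[
f(s)=q^{-1}\big[\log\tilde U\{n/(ks)\}-\log U(n/k)\big]\qquad(0<s<n/k),
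\]
where the logarithm of a nonpositive number is $-\infty$. The empirical distribution of a sample of size $n$ from $f$ is then represented by $\hat f=f\circ V$. This applies equally when $f$ is itself an empirical distribution.

Let $f_n(s)$ be the function representing $F$, evaluated at $\max(s,k^{-2})$. This truncation changes the sample with probability at most $1/k$, so we may suppose that the data come from $f_n$. Put $f_0(s)=\int_s^1v^{-1-\gamma_-}dv$, and let $\xi$ be $f_0$ evaluated at a uniform variable. Define
\[
m_0(f)=f(1),\quad m_j(f)=\int_0^1f^j\ \ (1\le j\le4),\quad \mu=m(f_0),\quad y_f=\eps^{-2}\{m(f)-\mu\},
\]
\[
h_f(u)=\eps^{-3}\{f(1+\eps^2u)-f(1)+\eps^2u\}.
\]
Thus $\mu_0=0$ and $\mu_j=j!/\prod_{i=1}^j(1-i\gamma_-)$ for $j\ge1$. For $C\ge1$, let $\cR(C)$ consist of the nonincreasing functions $f\le L^C$ such that
\[
|f(1)|+\int_0^1|f-f_0|\le\eps^2L^C,\qquad
|h_f(u)-h_f(v)|\le L^C(|u-v|+\eps)^{1/2}\quad(|u|,|v|\le L^3/C).
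\]
All bounds below are uniform over $\cR(C)$, for each fixed $C$.

\begin{lemma}\label{reg}
(i) If $f\in\cR(C)$, then $\int_0^1|f^j-f_0^j|=\tO(\eps^2)$ for every integer $j\ge1$. In particular $y_f=\tO(1)$.

(ii) For some $C$ and all large $n$, $f_n\in\cR(C)$. Moreover $y_{f_n}=\tO(k^{-\delta})$, and $|h_{f_n}(u)|\le C\eps u^2$ for $|u|\le L^3$.

(iii) For each $C$ there is $C'$ such that, for large $n$, $f\in\cR(C)$ and (\ref{U1}) imply $\hat f\in\cR(C')$.
\end{lemma}

\begin{proof}
For (i), split the integral at $1/k$ and use $0\le f_0(s)\le-\log s$.

For (ii), (A.3) shows that the derivative of $\log\{tU'(t)/U(t)\}$ with respect to $\log t$ is $\gamma_-+O(\eta_n)$. Hence $f_n'(s)=-s^{-1-\gamma_-}\exp\{O(\eta_n|\log s|)\}$ on $(k^{-2},2]$, and $f_n-f_0=\tO(\eta_n)$ there. Also $f_n(1)=0$, $f_n'(1)=-1$, and $f_n''$ is uniformly bounded on $[\frac12,2]$. The assertions follow.

For (iii), put $t=\eps^2L$. Monotonicity gives
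\[
\int_0^1|f\circ V-f|\le2t\{f(0+)-f(1+t)\}=\tO(\eps^2),
\]
and $\hat f(1)=f(1+\eps^2Z)=\tO(\eps^2)$. Direct substitution gives
\begin{equation}\label{compose}
h_{\hat f}(u)=h_f\{Z+u+\eps B(u)\}-h_f(Z)-B(u).
\end{equation}
With (\ref{U1}), this yields the required bound on the increments for $|u|,|v|\le L^3/(2C)$.
\end{proof}

The statistics $\hat\theta$ and $\hat\sigma$ are functions of $m(\hat f)$. Write them as $\theta(\hat f)$ and $\sigma(\hat f)$, taking $\sigma$ constant except for the bootstrap-$t$. Let
\[
T(f,\hat f)=\{\theta(\hat f)-\theta(f)\}/\sigma(\hat f).
\]
Multiplying $\sigma$ by a positive nonrandom number changes none of the bootstrap intervals. Under (B.3) we replace $\log p$ by the increasing transformation $(np/k)^{-\gamma}$. This does not affect the coverage of the percentile and bias-corrected intervals or of their calibrations.

\begin{lemma}\label{root}
Under Conditions A and B, $\sigma$ can be scaled so that, for $f,\hat f\in\cR(C)$,
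\begin{equation}\label{Texp}
T(f,\hat f)=g^\top(y_{\hat f}-y_f)+\eps^2R_0(y_{\hat f},y_f)+o(\eps^2),\qquad
\sigma(\hat f)/\sigma(f_0)=1+\tO(\eps^2).
\end{equation}
Here $R_0$ is an even quadratic, and $g=(\kappa_n,g_1,g_2,0,0)^\top$ converges as $n\to\infty$. The numbers
\[
\lambda=g_1\mu_1+g_2\mu_2,\qquad \varrho=\kappa_n+\lambda,\qquad \varsigma^2=\var(g_1\xi+g_2\xi^2)
\]
satisfy $\varsigma^2+\tau^2\varrho^2=1$, $\varrho\to0$ and $\kappa_n^2\to\kappa^2$. Finally,
$\beta_n:=\{\theta(f_n)-\theta\}/\sigma(f_0)=\tO(k^{-\delta})$.
\end{lemma}

\begin{proof}
Put $\Gamma=\frac12-\frac12(m_1-m_0)^2/(m_2-m_1^2)$ and
\[
\vartheta(m)=\big(q(m_1-m_0)+\Gamma,\ \ e^{qm_0}(m_1-m_0)(1-\Gamma),\ \ (e^{qm_0}-1)/q\big).
\]
At $m(\hat f)$ this equals $(\hat\gamma,\ \hat a/a_n,\ \{\hat b-U(n/k)\}/a_n)$, where $a_n=qU(n/k)$. Since $q=\gamma_++O(\eta_n)$, the derivatives of $\vartheta$ near $\mu$ are bounded uniformly in $n$, and $\vartheta(\mu)=(\gamma+O(\eta_n),1,0)$. Differentiation at $\mu$ gives
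\begin{equation}\label{deriv}
\begin{split}
\partial_0\vartheta&\to\big((1-\gamma_-)(1-2\gamma_-)-\gamma_+,\ \ \gamma_+-2+3\gamma_-,\ \ 1\big),\\
(\partial_0+\mu_1\partial_1+\mu_2\partial_2)\vartheta&\to(0,\gamma,1).
\end{split}
\end{equation}

Let $\ell=\log d_n=\tO(1)$ and $S(t,l)=\int_0^le^{tv}dv$. Integrating (A.3) shows that $\tilde x:=\{x_n-U(n/k)\}/a_n$ equals $S(\gamma',\ell)$ for some $\gamma'$ with $|\gamma'-\gamma|\le\eta_n$. For the tail index put $\gamma'=\gamma$. Up to a nonrandom increasing affine map, the estimator is $\Theta(\vartheta)$ and the true parameter is $\Theta(\gamma',1,0)$, with $\Theta$ as follows. We work within distance $\tO(\eps^2)$ of $(\gamma,1,0)$.

For the tail index, $\Theta=\vartheta_1$. For the quantile, $\Theta=\{\vartheta_3+\vartheta_2S(\vartheta_1,\ell)\}/q_\gamma(d_n)$. Its derivatives of orders two and three are $\tO(1)$, and its gradient tends to
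\begin{equation}\label{grad}
\lim\big(1,\ S(\gamma,\ell)/q_\gamma(d_n),\ 1/q_\gamma(d_n)\big)=(1,-\gamma_-,\gamma_-^2).
\end{equation}

For the probability under (B.2), $\Theta=-l(\vartheta)/w_\gamma(d_n)$, where $l(\vartheta)$ solves
\[
e^{-\gamma\ell}\{\vartheta_3+\vartheta_2S(\vartheta_1,l)-\tilde x\}=0 .
\]
By (B.2), $e^{-\gamma\ell}=\tO(1)$. So, for $|l-\ell|\le1$, the derivatives of the left side of orders one to three are $\tO(1)$, and its $l$-derivative is bounded away from zero. Hence $l(\vartheta)=\ell+\tO(\eps^2)$, and implicit differentiation gives the same conclusions as for the quantile.

Under (B.3), $\Theta=|\gamma|t^{\gamma/\vartheta_1}$, where $t=1+\vartheta_1(\tilde x-\vartheta_3)/\vartheta_2$. Here $t\sim d_n^\gamma\to0$, $1/t=O(k^{\delta_1})$, and the exponent is $1+\tO(\eps^2)$. Therefore the gradient again tends to (\ref{grad}), the second derivatives are $\tO(1)$, and the third are $\tO(k^{\delta_1})$. Note that $\tO(\eps^4k^{\delta_1})=o(\eps^2)$.

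For the bootstrap-$t$, the same differentiations show that the first two derivatives of $\log\sigma$ are $\tO(1)$. Taylor's theorem now gives (\ref{Texp}), and Lemma \ref{reg}(ii) gives the bound on $\beta_n$.

Both $(1,0,0)$ and (\ref{grad}) are orthogonal to $(0,\gamma,1)$, so $\varrho\to0$ by (\ref{deriv}). Before scaling, the limits of $(\kappa_n,\varsigma^2)$ are $(1-\gamma,1+\gamma^2)$ if $\gamma\ge0$. If $\gamma<0$, they are
\[
\Big((1-\gamma)(1-2\gamma),\ \frac{(1-\gamma)^2(1-2\gamma)(1-\gamma+6\gamma^2)}{(1-3\gamma)(1-4\gamma)}\Big),\quad
\Big(1-\gamma,\ \frac{(1-\gamma)^2(1-3\gamma+4\gamma^2)}{(1-2\gamma)(1-3\gamma)(1-4\gamma)}\Big)
\]
for the tail index and for the other two parameters, respectively. The variances are computed from $\mu_1,\dots,\mu_4$, and are the familiar ones \citep[Sections 3.5 and 4.3]{HF}. Scaling so that $\varsigma^2+\tau^2\varrho^2=1$ gives (\ref{kappa}). The Hill estimator is $q(m_1-m_0)$, for which $g=(-1,1,0,0,0)^\top$ and $\varrho=0$.
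\end{proof}

The next lemma is a one-term Edgeworth expansion that allows discrete populations. Let $N$ be a centred normal vector with the covariance matrix of $(0,\xi,\xi^2,\xi^3,\xi^4)$, and let $\chi$ be the third cumulant of $g_1\xi+g_2\xi^2$.

\begin{lemma}\label{edge}
Let $k_0/k=1+\tO(\eps^2)$. Let $\xi_1,\dots,\xi_{k_0}$ be independent and identically distributed, with $|\xi_1|=\tO(1)$ and $E|\xi_1-\xi|=\tO(\eps^2)$ in some coupling. Put $\zeta_0=0$, $\zeta_j=\eps^2\sum_i(\xi_i^j-E\xi_i^j)$ for $1\le j\le4$, and $\varsigma_1^2=\var(g^\top\zeta)$. If $R$ is a polynomial of degree at most two with coefficients $\tO(1)$, then, uniformly in $t$,
\[
P\{g^\top\zeta+\eps^2R(\zeta)\le\varsigma t\}
=\Phi\Big(\frac{\varsigma t}{\varsigma_1}\Big)-\eps^2\frac{\phi(t)}{\varsigma}
\Big[E\{R(N)\mid g^\top N=\varsigma t\}+\frac{\chi(t^2-1)}{6\varsigma^2}\Big]+o(\eps^2).
\]
The remainder is uniform when the constants in the hypotheses are fixed.
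\end{lemma}

\begin{proof}
As a function of $\varsigma t$, the approximation has a uniformly bounded derivative and Fourier--Stieltjes transform
\[
e^{-\varsigma_1^2\omega^2/2}+\eps^2\big[i\omega E\{R(N)e^{i\omega g^\top N}\}+\chi(i\omega)^3e^{-\varsigma^2\omega^2/2}/6\big].
\]
Let $d(\omega)$ be its difference from the characteristic function of $g^\top\zeta+\eps^2R(\zeta)$. By Esseen's smoothing inequality, it suffices to prove $\int_{|\omega|\le M\sqrt k}|d(\omega)/\omega|\,d\omega=o(\eps^2)$ for every fixed $M$.

First let $|\omega|\le L^2$. Replacing $e^{i\omega\eps^2R}$ by $1+i\omega\eps^2R$ changes the characteristic function by $\tO(\eps^4)\omega^2$. Each moment of $\xi_1$ is within $\tO(\eps^2)$ of that of $\xi$. The cumulant expansion therefore shows that the characteristic functions of $\zeta$ and $N$, and their first two derivatives, differ by $\tO(\eps^2)$ at $\omega g$. This handles the term containing $R$. Expanding $Ee^{i\omega g^\top\zeta}$ to the third cumulant then gives $d(\omega)=\tO(\eps^4)|\omega|$.

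Now let $L^2<|\omega|\le M\sqrt k$, where the displayed transform is negligible. The variables $g_1\xi_1+g_2\xi_1^2$ have bounded third absolute moments and converge in law to a variable with a density. So their characteristic functions are bounded in modulus by $e^{-c_Mv^2}$ for $|v|\le M$ and large $n$, where $c_M>0$.

Let $\zeta'$ be $\zeta$ with its first $l=\lceil kL^2/\omega^2\rceil$ summands removed, and put $D=R(\zeta)-R(\zeta')$. Then $ED^2=\tO(\omega^{-2})$, so replacing $e^{i\omega\eps^2D}$ by $1+i\omega\eps^2D$ costs $\tO(\eps^4)$. Expand $D$ into monomials in the summands. Each monomial involves at most two of the removed observations. Integrating out the other removed observations gives a factor at most $\exp\{-c_M(l-2)\omega^2/k\}$, which is negligible. There are only polynomially many monomials, so $d(\omega)=\tO(\eps^4)$. The integral over both ranges is $\tO(\eps^4)$.
\end{proof}

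The last lemma controls the random change of argument in (\ref{compose}). It needs no smoothness of $h$.

\begin{lemma}\label{time}
Let $h$ vanish outside $[-2\Lambda,2\Lambda]$, with $\sup|h|=\tO(1)$. Let $|\psi|+|\psi'|+|\psi''|\le Ce^{-|u|}$, and put
\[
\Delta=\int_{-\Lambda}^\Lambda\psi(u)\big[h\{Z+u+\eps B(u)\}-h(Z+u)\big]du .
\]
Then $E(\Delta\mid Z)=\tO(\eps^2)$ on $\{|Z|\le L\}$.
\end{lemma}

\begin{proof}
Put $Z_i=\eps^{-2}(nV_{i,n}/k-1)$ and $u_i=\eps^2(i-k-1)$. Then $Z+u+\eps B(u)=Z_i$ for $u_i\le u<u_i+\eps^2$. Hence
\[
\Delta=\eps^2\sum_{i\ne k+1}\psi(u_i)h(Z_i)-\int\psi(v)h(Z+v)\,dv+\tO(\eps^2).
\]
Given $Z$, the points $Z_i$ form a uniform sample on each side of $Z$, with intensity $\eps^{-2}\{1+\tO(\eps^2)\}$. Condition further on a specified point lying at $Z+v$, with $|v|\le3\Lambda$. Its value of $u_i$ is $\operatorname{sign}(v)\eps^2$ times one plus a binomial variable. This value has mean $v+\tO(\eps^2)$ and variance $\tO(\eps^2)$. By Taylor's theorem, the conditional mean of $\psi(u_i)$ is $\psi(v)+\tO(\eps^2)$. Integrating over $v$ completes the proof.
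\end{proof}

\section{Proofs of the theorems}

\subsection{One level of resampling}

Each lower limit in Section 2 has the form $\hat\theta-\sigma(\hat f)c(x,\hat f)$, with $c$ nondecreasing in $x$. We now describe a class containing all the functions $c$ that arise. Let $\cH=L^2(\mathbb R,e^{-|u|}du)$.

Call a function $c(x,f)$, nondecreasing in $x$, \emph{admissible of type $(A,a,b)$} if, for every $C$, uniformly in $|x|\le C$ and $f\in\cR(C)$,
\begin{equation}\label{adm}
c(x,f)=x+\eps\kappa_n\int\psi_x(u)h(u)\,du+\eps^2\{R(x,y_f)+\nu(x)+K_x(h)\}+o(\eps^2),
\end{equation}
where $h=h_f1_{[-\Lambda,\Lambda]}$. The coefficients may depend on $n$ but not on $f$, and must satisfy the following.
\begin{itemize}
\item[(a)] $R$ is an even quadratic in $(x,y)$.
\item[(b)] $\psi_x(u)$ is smooth in $(x,u)$. There is an even smooth function $\psi(u)$, which with all its derivatives decays faster than any exponential, such that for all $i,j\ge0$ and all $C$,
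\[
\sup_{|x|\le C,\ u}e^{C|u|}\big|\partial_x^i\partial_u^j\{\psi_x(u)-\psi(u)\}\big|\to0 .
\]
We put $A(\omega)=1+\int(1-\cos\omega u)\psi(u)\,du$.
\item[(c)] $\nu(x)$ is a number and $K_x$ is a bounded quadratic form on $\cH$. Both are bounded and Lipschitz in $x$ on compact sets, uniformly in $n$, with the operator norm used for $K_x$. Further,
\[
\nu(x)-\nu(-x)\to\kappa^2ax,\qquad EK_x(W)-EK_{-x}(W)\to\kappa^2bx .
\]
\end{itemize}
The function $c_0(x,f)=x$ has type $(1,0,0)$. Put
\[
\cV(A)=\av{A^2-1},\qquad \cU(A)=\av{A^2(1-G^2)},
\]
and define $c^+$ by
\[
\Phi\{c^+(x,f)\}=P\{T(f,\hat f)\le c(x,\hat f)\},\qquad \hat f=f\circ V .
\]

\begin{proposition}\label{step}
If $c$ is admissible of type $(A,a,b)$, then $c^+$ is admissible of type
\[
\big(GA,\ \ a+b-\cV(A),\ \ b-\cU(A)\big).
\]
\end{proposition}

\begin{proof}
Write $y=y_f$, $\hat y=y_{\hat f}$, $h=h_f1_{[-2\Lambda,2\Lambda]}$ and $h^{(v)}(u)=h(v+u)-h(v)$. Inside $\int\psi_x$ and $K_x$, the functions derived from $h$ and $B$ are cut off at $|u|=\Lambda$. Changing a function by $\tO(1)$ on $|u|>\Lambda/2$ has a negligible effect on both expressions, so we may move such cut-offs without comment.

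Let $k_0=k-\Lambda\sqrt k$, and let $\cF$ be generated by the $V_{i,n}$ with $i>k_0$. Then $Z$ and $B(u)$, $u\ge-\Lambda$, are $\cF$-measurable. Let $\mathcal E\in\cF$ be the event that $|Z|\le L$ and that the bound on $B$ in (\ref{U1}) holds on $[-\Lambda,\Lambda]$. Its complement has negligible probability. In Steps 1--3 we work on $\mathcal E$.

\smallskip\noindent\emph{Step 1: conditional moments.}
Put
\[
V_-=V(k_0/k)=1+\eps^2(Z-\Lambda)+\eps^3B(-\Lambda).
\]
Given $\cF$, the $k_0$ largest observations are distributed as an independent sample $\xi_i=f(V_-V_i')$, with $V_i'$ uniform on $(0,1)$. The argument for Lemma \ref{reg}(iii) shows that they satisfy the hypotheses of Lemma \ref{edge}. We have $\hat y=\bar y+\zeta$, where $\bar y=E(\hat y\mid\cF)$. For $j\ge1$,
\[
E\{m_j(\hat f)\mid\cF\}=\frac{k_0}{kV_-}\int_0^{V_-}f^j+\int_{k_0/k}^1\hat f^j .
\]
Since $\Lambda\sqrt k$ is an integer, (\ref{U3}) gives $B(-\Lambda)=B^\circ(-\Lambda)-\eps Z\Lambda+\tO(\eps^3)$. Consequently
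\[
k_0/(kV_-)=1-\eps^2Z-\eps^3B^\circ(-\Lambda)+\eps^4Z^2+\tO(\eps^5).
\]
Also $f(1+\eps^2u)=\eps^2(y_0-u)+\tO(\eps^3)$ for $|u|\le2\Lambda$, so that
\[
\int_1^{V_-}f^j+\int_{k_0/k}^1\hat f^j=1_{\{j=1\}}\eps^4(y_0Z-Z^2/2)+\tO(\eps^5).
\]
Each of these two integrals is $\tO(\eps^4)$. It follows that
\begin{equation}\label{ybar}
\begin{split}
\bar y_0-y_0&=-Z+\eps h(Z),\\
\bar y_j-y_j&=-\mu_j\{Z+\eps B^\circ(-\Lambda)\}+\eps^2\{\mu_jZ^2-y_jZ+1_{\{j=1\}}(y_0Z-Z^2/2)\}+\tO(\eps^3).
\end{split}
\end{equation}
Similarly, with $f_g=g_1f+g_2f^2$,
\begin{equation}\label{condvar}
\begin{split}
\var(g^\top\zeta\mid\cF)&=\frac{k_0}{kV_-}\int_0^1f_g^2-\frac{k_0}{kV_-^2}\Big(\int_0^1f_g\Big)^2+\tO(\eps^4)\\
&=\varsigma^2-\eps^2\lambda^2\Lambda+\eps^2l(y,Z)+\tO(\eps^3),
\end{split}
\end{equation}
where $l$ is a linear form with bounded coefficients.

\smallskip\noindent\emph{Step 2: the coverage event.}
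Let $M_x=(1+\int\psi_x)\delta_0-\psi_x(u)\,du$, where $\delta_0$ is the unit mass at zero. This measure has total mass one, and its limit $M$ has Fourier transform $A$. Let $\Delta$ be as in Lemma \ref{time}, with $\psi=\psi_x$. Put
\begin{gather*}
Y_1=-\kappa_n\int h(Z+u)\,M_x(du),\qquad Y_2=\lambda B^\circ(-\Lambda)-\kappa_n\int\psi_xB^\circ,\\
Y_3=\nu(x)+\nu_1(x,Z)+K_x(h^{(Z)}-B^\circ),\qquad
\nu_1(x,Z)=-\kappa_n\int\psi_x(u)\{Zl_n(u)-\fr(\sqrt k\,u)\}\,du .
\end{gather*}
By the definition of $\cR(C)$, the difference in square brackets in $\Delta$ is $\tO(\eps^{1/2})$, uniformly in $u$. Thus $\Delta=\tO(\eps^{1/2})$, and (\ref{compose}) gives $K_x(h_{\hat f})=K_x(h^{(Z)}-B^\circ)+\tO(\eps^{1/2})$.

Outside an event of negligible probability, $\hat f\in\cR(C')$, and we may substitute (\ref{U3}), (\ref{compose}) and (\ref{ybar}) into (\ref{Texp}) and (\ref{adm}). This gives
\[
T(f,\hat f)-c(x,\hat f)=g^\top\zeta+\eps^2R_1(\zeta,x,y,Z)-x-\varrho Z-\eps(Y_1+Y_2+\kappa_n\Delta)-\eps^2Y_3+o(\eps^2).
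\]
Here and below, $R_1,R_2,R_3$ are even quadratics. The remainder has a nonrandom bound.

\smallskip\noindent\emph{Step 3: conditional probability.}
Replace that remainder by its upper and lower bounds, and apply Lemma \ref{edge} given $\cF$. Put $t=(x+\varrho Z)/\varsigma$. Using (\ref{condvar}) and expanding $\Phi$ about $t$, we find that both resulting conditional probabilities equal
\begin{equation}\label{cond}
\Phi(t)+\frac{\phi(t)}\varsigma\Big[\eps(Y_1+Y_2+\kappa_n\Delta)
+\eps^2\Big\{R_2(x,y,Z)+Y_3+\frac t{2\varsigma}\big(\lambda^2\Lambda-(Y_1+Y_2)^2\big)\Big\}\Big]+o(\eps^2).
\end{equation}
The polynomial $R_2$ collects the conditional mean of $R_1$, the term in $\chi$, and a multiple of $t\,l(y,Z)$. It is even because $E(N\mid g^\top N=\varsigma t)$ is linear in $t$ and the conditional covariance is constant. Second-order Taylor terms containing $\Delta$ are $\tO(\eps^{5/2})$.

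\smallskip\noindent\emph{Step 4: expectation given $Z$.}
On $\{|Z|\le L\}$, the explicit terms in (\ref{cond}) have second moments bounded by a power of $k$. We may therefore integrate them over this event instead of $\mathcal E$. We have $E(Y_2\mid Z)=0$, and $E(\Delta\mid Z)=\tO(\eps^2)$ by Lemma \ref{time}. By (\ref{U3}),
\[
E(Y_2^2\mid Z)=\lambda^2\Lambda+v_x+\tO(\eps^2),\qquad
v_x=-2\lambda\kappa_n\int_{-\infty}^0|u|\psi_x(u)\,du+\kappa_n^2E\Big(\int\psi_xW\Big)^2 .
\]
The terms $\lambda^2\Lambda$ cancel. Since $\lambda+\kappa_n\to0$ and $\psi$ is even, (\ref{Fourier}) gives
\begin{equation}\label{vx}
v_x\to\kappa^2\big\{2\av{A-1}+\av{(A-1)^2}\big\}=\kappa^2\cV(A).
\end{equation}
Next,
\[
E\{K_x(h^{(Z)}-B^\circ)\mid Z\}=K_x(h^{(Z)})+EK_x(W)+o(1).
\]
Indeed, the cross term has conditional mean zero. By (\ref{U3}), $E(\|B^\circ\|^2\mid Z)$ and the conditional covariance of every fixed finite-dimensional projection $\Pi B^\circ$ converge uniformly to their counterparts for $W$. Hence $E(\|B^\circ-\Pi B^\circ\|^2\mid Z)\to E\|W-\Pi W\|^2$, which can be made arbitrarily small. The claim follows because the norms of $K_x$ are bounded.

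\smallskip\noindent\emph{Step 5: integration over $Z$.}
We use (\ref{U2}). Since $\varsigma^2+\tau^2\varrho^2=1$, with $t=(x+\varrho v)/\varsigma$ we have
\[
\int\Phi(t)\phi_\tau(v)\,dv=\Phi(x),\qquad \varsigma^{-1}\phi(t)\phi_\tau(v)=\phi(x)\varphi_x(v),
\]
where $\varphi_x$ is the $N(-\varrho\tau^2x,\varsigma^2\tau^2)$ density. Let $E_x$ denote integration of $Z$ against $\varphi_x$. Then $E_xt=\varsigma x$, and $E_xR_2$ is an even quadratic in $(x,y)$.

The correction $\eps^2Q_n$ matters only in the term $\Phi(t)$. The function $Q_n\phi_\tau$ is the derivative of an even quadratic times $\phi_\tau$. Integration by parts shows that its contribution is $\eps^2\phi(x)$ times an even quadratic in $x$.

Now use $\Phi^{-1}\{\Phi(x)+\phi(x)v\}=x+v+xv^2/2+O(|v|^3)$. We obtain
\[
c^+(x,f)=x+\eps E_xY_1+\eps^2\{R_3(x,y)+\nu^+(x)+K_x^+(h)\}+o(\eps^2),
\]
where
\begin{align*}
\nu^+(x)&=\nu(x)+E_x\nu_1(x,Z)+EK_x(W)-xv_x/2,\\
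K_x^+(h)&=E_xK_x(h^{(Z)})-E_x\{tY_1^2/(2\varsigma)\}+x(E_xY_1)^2/2 .
\end{align*}

\smallskip\noindent\emph{Step 6: the new type.}
We have $E_xY_1=\kappa_n\int\psi_x^+h$ with $\psi_x^+=-\varphi_x*M_x$. As $\varrho\to0$ and $\varsigma,\tau\to1$, this kernel satisfies (b) with limit $-\phi*M$. Hence $A^+=GA$.

In the norm of $\cH$,
\[
\|h^{(v)}\|^2\le2e^{|v|}\|h\|^2+4h(v)^2,\qquad |Y_1|\le C\{|h(Z)|+e^{|Z|/2}\|h\|\}.
\]
The second bound also holds for $\partial_xY_1$. Since $\varphi_x$ and $\partial_x\varphi_x$ have Gaussian tails, $K_x^+$ is bounded and Lipschitz as required in (c). The same holds for $\nu^+$.

The difference $E_x\nu_1(x,Z)-E_{-x}\nu_1(-x,Z)$ tends to zero, because $E_xZ\to0$ and $\psi_x-\psi_{-x}\to0$. By (\ref{vx}), $a^+=a+b-\cV(A)$.

Finally, $W^{(v)}$ has the law of $W$. With independent standard normal $Z_1,Z_2$, it follows that
\begin{align*}
EK_x^+(W)-EK_x(W)&\to-\frac{x\kappa^2}4E\Big[\int\{W(Z_1+u)-W(Z_2+u)\}\,M(du)\Big]^2\\
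&=-\frac{x\kappa^2}2\,\cU(A),
\end{align*}
by (\ref{Fourier}) and $E|e^{i\omega Z_1}-e^{i\omega Z_2}|^2=2(1-G^2)$. Thus $b^+=b-\cU(A)$.
\end{proof}

\subsection{Calibration and coverage}

Compositions and generalized inverses below are taken in $x$, for fixed $f$.

\begin{lemma}\label{calc}
Let $c$ and $\tilde c$ be admissible, of types $(A,a,b)$ and $(\tilde A,\tilde a,\tilde b)$. The following functions are admissible, with the stated types.
\begin{itemize}\itemsep0pt
\item[(i)] $c\circ\tilde c^{-1}$, of type $(1+A-\tilde A,\ a-\tilde a,\ b-\tilde b)$.
\item[(ii)] $-c(-x,f)$, of type $(2-A,a,b)$.
\item[(iii)] $x+2c(0,f)$, of type $(2A-1,0,0)$.
\item[(iv)] $c^\sharp$, defined by $2\Phi\{c^\sharp(x)\}-1=\Phi\{c(x)\}-\Phi\{c(-x)\}$, of type $(1,\ a,\ b-\av{(A-1)^2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Write (\ref{adm}) as $c=x+\eps l(x)+\eps^2j(x)+o(\eps^2)$, and similarly for $\tilde c$. Monotonicity and the Lipschitz bounds give, for any version of the inverse,
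\[
c\circ\tilde c^{-1}=x+\eps(l-\tilde l)+\eps^2\{j-\tilde j+\tilde l(\tilde l'-l')\}+o(\eps^2).
\]
The last product is a quadratic form in $h$. By (b), it is Lipschitz in $x$ and its norm tends to zero. This proves (i). Parts (ii) and (iii) are immediate.

For (iv), let $c_{\rm o}$ and $c_{\rm e}$ be the odd and even parts of $c$ in $x$. Then $c_{\rm e}=\tO(\eps)$, and Taylor's theorem gives $c^\sharp=c_{\rm o}-xc_{\rm e}^2/2+o(\eps^2)$. The kernel of $c_{\rm o}$ tends to $0$, and that of $c_{\rm e}$ tends to $\psi$. Now use $E(\int\psi W)^2=\av{(A-1)^2}$.
\end{proof}

\begin{lemma}\label{cover}
If $c$ is admissible of type $(A,a,b)$, then the interval with limits $\hat\theta-\sigma(\hat f)c(\pm z,\hat f)$ has shortfall constant $e=\cV(A)-a-b$.
\end{lemma}

\begin{proof}
By Lemma \ref{root}, outside an event of negligible probability,
\[
(\hat\theta-\theta)/\sigma(\hat f)=T(f_n,\hat f)+\beta_n+o(\eps^2).
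\]
Since $\beta_n=\tO(k^{-\delta})$, the function $\tilde c(x,f)=c(x+\beta_n,f)-\beta_n$ is admissible with the same type as $c$. Adding a nonrandom $o(\eps^2)$ to it changes none of its coefficients. The coverage probability is therefore
\[
\Phi\{\tilde c^+(z-\beta_n,f_n)\}-\Phi\{\tilde c^+(-z-\beta_n,f_n)\}+o(\eps^2).
\]
By Proposition \ref{step} and Lemma \ref{reg}(ii), $\tilde c^+(\pm z-\beta_n,f_n)=\pm z-\beta_n+\eps^2t_\pm$, with $t_\pm=\tO(1)$.

Consider the contributions to $t_+-t_-$. The linear term contributes $o(1)$, because $|h_{f_n}(u)|\le C\eps u^2$ and the two kernels have the same limit. The term $K_x^+$ contributes $O(\eps^2)$. The even quadratic contributes $\tO(k^{-\delta})$, because it takes equal values at $(\pm z,0)$. Only $\nu^+$ remains, so $t_+-t_-\to\kappa^2z\{a+b-\cV(A)\}$. Since $\phi(\pm z-\beta_n)t_\pm=\phi(z)t_\pm+o(1)$, we obtain (\ref{short}).
\end{proof}

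\subsection{Proofs of Theorems \ref{T1}--\ref{T3}}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $b_1=\cU(1)=\av{1-G^2}=1/\sqrt\pi$. By Proposition \ref{step}, $c_0^+$ has type $(G,0,-b_1)$. We apply Lemma \ref{calc}.

The basic and bootstrap-$t$ limits use $c_B=(c_0^+)^{-1}$, of type $(2-G,0,b_1)$. The percentile limit uses $c_P(x)=-c_B(-x)$, of type $(G,0,b_1)$. The bias-corrected limit uses $c_P(x-2z_0)$, where $z_0=c_0^+(0,\hat f)$. By parts (iii) and (i) of the lemma, its type is $(2-G,0,b_1)$. Lemma \ref{cover} gives
\[
\cV(G)-b_1=-2/\sqrt\pi,\qquad \cV(2-G)-b_1=2\av{(1-G)^2}=2(\sqrt2-1)/\sqrt\pi .
\]

For the normal-theory interval, take $\sigma_0$ to be the asymptotic standard deviation. Since $q=\gamma_++O(\eta_n)$, the scaling constant in Lemma \ref{root} is then $1+O(\eta_n)=1+o(\eps^2)$. So $c=x+o(\eps^2)$ has type $(1,0,0)$, and $e=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
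Calibration (\ref{endpoint}) replaces $c$ by $c\circ(c^+)^{-1}$. By Proposition \ref{step}, Lemma \ref{calc}(i) and induction, every iterate is admissible. With $\bar G=1-G$, the types satisfy
\[
A_{r+1}=1+\bar GA_r,\qquad a_{r+1}=\cV(A_r)-b_r,\qquad b_{r+1}=\cU(A_r).
\]
The first relation is the usual recursion of iterated bias correction \citep{HM88}. Put $A_0=-1$ for the percentile method and $A_0=1$ otherwise. Then the first and third relations also hold for $r=0$. For $r\ge2$, Lemma \ref{cover} gives
\[
e_r=\big\langle A_r^2-A_{r-1}^2-(1-G^2)(A_{r-1}^2-A_{r-2}^2)\big\rangle .
\]
Let $D_j=1-GA_j$. Then $D_j=A_{j+1}-A_j$ and $D_{j+1}=\bar GD_j$. Therefore
\[
e_r=\big\langle D_{r-1}\{A_r-A_{r-2}-G(A_{r-1}+A_{r-2})\}\big\rangle
=2\big\langle D_{r-1}(D_{r-1}+D_{r-2}-1)\big\rangle .
\]
Here $D_j=\bar G^j(2-\bar G)$ for the percentile method, and $D_j=\bar G^{j+1}$ otherwise. By (\ref{Fourier}), $\av{\bar G^m}=\Omega_m$. This gives the two formulas for $e_r$.

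\smallskip\noindent\emph{Positivity.}
The sequence $\Omega_m$ is positive and decreasing. Integration by parts gives
\[
\rho_m:=(m+1)\Big(1-\frac{\Omega_{m+1}}{\Omega_m}\Big)
=\frac{3\int_0^\infty\bar G^{m+1}\omega^{-4}d\omega}{\int_0^\infty\bar G^m\omega^{-2}d\omega}.
\]
Thus $\rho_m$ is the mean of the decreasing function $3\bar G/\omega^2$ under the density proportional to $\bar G^m\omega^{-2}$. These densities increase with $m$ in likelihood ratio order, so $\rho_m$ decreases. Direct evaluation gives $\rho_2=0.493\ldots<\frac12$. Hence, for $m\ge2$,
\[
\frac{\Omega_{2m}}{\Omega_m}\ge1-\frac12\sum_{j=m+1}^{2m}\frac1j\ge1-\frac{\log2}2>0.65,\qquad
2\Omega_m-\Omega_{m+1}\le\frac76\,\Omega_m .
\]
For the first formula, it follows that $e_r/2>0.3\,\Omega_r$. For the percentile method, $e_2=(4\sqrt2+2\sqrt3-6)/\sqrt{2\pi}>0$. For $r\ge3$ put $m=r-1$. Since $4-3t^2+t^3\ge2$ on $[0,1]$,
\[
e_r/2\ge2\Omega_{2m}-(2\Omega_m-\Omega_{m+1})>(1.3-7/6)\,\Omega_m>0 .
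\]

\smallskip\noindent\emph{Large $r$.}
Substituting $\omega=t\sqrt{2\log m}$ gives
\[
\pi\sqrt{2\log m}\ \Omega_m=\int_0^\infty(1-m^{-t^2})^mt^{-2}dt\to\int_1^\infty t^{-2}dt=1 .
\]
Dominated convergence applies on $t\ge\frac12$, and on $t<\frac12$ the integrand is at most $(1-m^{-1/4})^{m-1}\log m$. In each formula for $e_r/2$ the coefficients sum to one. Hence $e_r\sim2/(\pi\sqrt{2\log r})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Calibration (\ref{joint}) replaces $c$ by $c\circ\{(c^+)^\sharp\}^{-1}$. By Proposition \ref{step} and Lemma \ref{calc}, it changes the type $(A,a,b)$ to $(A,\cV(A)-b,b')$, where
\[
b'=\cU(A)+\av{(GA-1)^2}=b_1+\av{(A-G)^2}.
\]
By Lemma \ref{cover}, the new shortfall constant is $b-b'$. At the first calibration $b=b_1$, so the constant is $-\av{(A-G)^2}$. This is $0$ for $A=G$, and $-4(\sqrt2-1)/\sqrt\pi$ for $A=2-G$. Joint calibration leaves $A$ unchanged, so $b=b'$ at every later calibration, and the constant is $0$.
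\end{proof}

\end{document}
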